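# Loss barriers in current density impedance imaging with PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of CDII-PINNs, due to Duan, Jiao, Lu and Yang, leaves out the optimization error. We give lower bounds for this error under constraints $|\gamma|\le B_\gamma$ and $|\nabla u|\le B_u$ of the kind that theory assumes. For every dimension $d\ge2$ and every $k$, we construct a smooth conductivity and bounds for which the loss has at least $2^k-1$ spurious valleys. One example serves for all PDE weights $\lambda\ge1$ and all positive boundary weights, including exactly imposed constraints. For smooth solutions without critical points on convex planar domains, we also study the cost of reversing the current. It has the exact order $1/(B_\gamma B_u)$ if the conformal metric defined by the data has a non-minimizing geodesic, and it is zero for large bounds if the solution extends to a disc on which that metric is simple. Descent started with the wrong orientation below such a barrier keeps a positive error, even when the approximation and statistical errors vanish.

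## 1. Introduction

In current density impedance imaging (CDII), a conductivity $\gamma$ is to be found from one boundary voltage and the magnitude $a=\gamma|\nabla u|$ of the resulting current. Nachman, Tamasan and Timonov [15, 16] showed that the voltage $u$ solves a weighted least gradient problem, and that in the plane its level curves are geodesics of the metric $a^2|dz|^2$. Stability estimates appear in [13, 14], and a neural solver for the least gradient problem in [11].

Duan, Jiao, Lu and Yang [6] represent $\gamma$ and $u$ by two networks and minimize a physics-informed loss. They split the excess risk into approximation, statistical and optimization errors [6, Lemma 4.4], and obtain a rate after setting the last one aside [6, Theorem 4.9]. We ask whether such a result can be extended from global minimizers to the output of a descent method.

Earlier work suggests that it might. For losses that are convex in the network output, and suitable activations, sufficient width removes spurious valleys [17, 22]. The spurious minima constructed in [5] come from affine pieces of the activation. Difficulties in training PINNs have been traced to ill-conditioning [19], and minimizers of the sampled loss can be non-unique [12]. Recent experiments find no bad local minima [20], or attribute standard failures to overfitting rather than to barriers [3]. The closest negative result that we know is Symes's example [21] of spurious minima in a penalty formulation of an acoustic inverse problem. We know of no earlier barrier estimate for CDII.

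Our obstruction lies in function space, so enlarging the networks does not remove it. The data do not record the orientation of the current, and reversing that orientation has a cost. We prove three things.

- In every dimension there are smooth conductivities for which, under suitable bounds, the loss has arbitrarily many spurious valleys. Each contains an exact solution of the boundary value problem, so increasing the penalty weights does not remove them.
- For smooth solutions without critical points on convex planar domains, one non-minimizing geodesic forces a reversal barrier of exact order $1/(B_\gamma B_u)$. If the solution extends to a simple disc, there is no barrier for large bounds.
- These barriers pass to the empirical loss of bounded network classes with vanishing statistical error. For descent started on the wrong side, they bound the optimization error from below by a constant.

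Sections 2 and 3 fix the setting. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in Section 7.

## 2. Preliminary

### 2.1. Problem formulation

Let $U\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Points are written $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. A *pair* is an element $p=(\gamma,u)$ of $\mathcal X=C^1(\bar U)\times C^2(\bar U)$. Its current is $J=\gamma\nabla u$, where we drop the sign in Ohm's law. We allow $\gamma$ to change sign, as a network may. Paths are continuous in $\mathcal X$.

The ground truth is a pair $p^\dagger=(\gamma^\dagger,u^\dagger)$ with $\gamma^\dagger>0$ on $\bar U$ that solves
$$\nabla\cdot(\gamma\nabla u)=0\ \text{ in }U,\qquad u=f\ \text{ on }\partial U.\tag{2.1}$$
We put $a=|J^\dagger|$.

### 2.2. Neural networks

Assumption 4.2 of [6] bounds the conductivity networks in $W^{1,\infty}$ and the voltage networks in $W^{2,\infty}$. Our barriers hold on the larger sets
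$$\mathcal A=\mathcal A(B_\gamma,B_u)=\{(\gamma,u)\in\mathcal X:\ \|\gamma\|_\infty\le B_\gamma,\ \|\nabla u\|_\infty\le B_u\}.$$
For statements about a sample of size $n$, we use classes $\mathcal F_n$ of pairs with the following properties.

**Assumption 2.1.** The classes $\mathcal F_n\subset\mathcal A$ lie in a fixed bounded subset of $\mathcal X$, and $\operatorname{dist}_{\mathcal X}(p^\dagger,\mathcal F_n)\to0$. For every $\varepsilon>0$, their covering numbers satisfy $\log N(\varepsilon,\mathcal F_n,\|\cdot\|_{\mathcal X})=o(n)$.

This is the regime in which the approximation and statistical terms of [6, Lemma 4.4] tend to zero. If $p^\dagger$ is smooth and interior to $\mathcal A$, one can take all pairs of tanh networks in $\mathcal A$ and in a large ball of $\mathcal X$, with slowly growing width and weights. Indeed, each fixed class is compact, and tanh networks with one hidden layer approximate smooth functions in $C^2$ on compact sets [9]. These classes also approximate every other smooth pair interior to $\mathcal A$ and to the ball.

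## 3. Method

For weights $\lambda,\mu\in[0,\infty]$, with the convention $\infty\cdot0=0$, define
$$R_{\lambda,\mu}(p)=\|\gamma|\nabla u|-a\|_{L^2(U)}^2+\lambda\|\nabla\cdot J\|_{L^2(U)}^2+\mu\|u-f\|_{L^2(\partial U)}^2.$$
The excess risk analyzed in [6] is $R_{1,1}$. As in that analysis, there is no regularization term. Infinite weights impose the constraints exactly, so $R_{\infty,\infty}$ is the classical output least-squares functional. We call $E=R_{1,0}$ the *interior loss*.

Let $X_i$ be uniform on $U$, let $\bar X_i$ be uniform on $\partial U$, and let $Y_i=a(X_i)+\xi_i$ with identically distributed, centred, sub-Gaussian noise. All the variables $X_i,\bar X_i,\xi_i$ are independent. For finite weights the empirical loss is
$$L_n(p)=\frac{|U|}{n}\sum_{i=1}^n\Big[(Y_i-\gamma|\nabla u|(X_i))^2+\lambda(\nabla\cdot J(X_i))^2\Big]+\frac{\mu|\partial U|}{n}\sum_{i=1}^n(u-f)^2(\bar X_i).$$

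**Definition 3.1.** A *valley* at level $t$ is a path component of $\{p\in\mathcal A:R_{\lambda,\mu}(p)<t\}$. It is *spurious* if the infimum of $R_{\lambda,\mu}$ on it is positive.

An *orientation* is a continuous map $\Lambda:L^2(U;\mathbb R^d)\to\mathbb R$ with $\Lambda(J^\dagger)>0$. It has *barrier* $\ell>0$ on $\mathcal A$ if $E(p)\ge\ell$ whenever $p\in\mathcal A$ and $\Lambda(J)=0$.

We write $\ell_\lambda=\min\{1,\lambda\}\,\ell$.

**Lemma 3.2 (Trapping).** *Let $\lambda,\mu\in(0,\infty]$, and let $\Lambda$ be an orientation with barrier $\ell$ on $\mathcal A$. Then $\Lambda$ has constant nonzero sign on each valley at level $\ell_\lambda$, and*
$$r_0:=\inf\{R_{\lambda,\mu}(p):p\in\mathcal A,\ \Lambda(J)\le0\}>0.$$
*In particular, every $p\in\mathcal A$ with $\Lambda(J)<0$ and $R_{\lambda,\mu}(p)<\ell_\lambda$ lies in a spurious valley.*

See Section 7.1 for the proof. The main task is to find orientations with large barriers.

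## 4. Error analysis

### 4.1. Spurious valleys for all weights

Put $H_2(w)=\log(1/w)$, and $H_d(w)=w^{-1/6}$ for $d\ge3$.

**Theorem 4.1 (Exponentially many valleys).** *Let $d\ge2$, $k\ge1$ and $f(x,y)=y$. There are $c,C,w_0>0$, depending only on $U$ and $k$, with the following property. For $0<w<w_0$ there are smooth solutions $p_\sigma=(\gamma_\sigma,u_\sigma)$ of (2.1), indexed by $\sigma\in\{\pm1\}^k$, with*
$$0<\gamma_\sigma<Cw^{1-d}\ \text{ on }\bar U,\qquad \|u_\sigma\|_{C^2(\bar U)}<C.$$
*If $p_{(1,\dots,1)}$ is the ground truth, then:*

1. *$R_{\lambda,\mu}(p_\sigma)\le C$ for every $\sigma$ and all weights.*
2. *There are orientations $\Lambda_1,\dots,\Lambda_k$ with $\Lambda_j(J_\sigma)=\sigma_j$. Each has barrier $cH_d(w)$ on $\mathcal A(B_\gamma,B_u)$ whenever $B_\gamma B_u\le w^{3/4-d}$.*

*Consequently, let $B_\gamma\ge Cw^{1-d}$, $B_u\ge C$ and $B_\gamma B_u\le w^{3/4-d}$. For all $\lambda,\mu\in(0,\infty]$ with $c\min\{1,\lambda\}H_d(w)>C$, the pairs $p_\sigma$ lie in $2^k$ distinct valleys at level $c\min\{1,\lambda\}H_d(w)$. All but one of these valleys are spurious.*

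The proof is in Section 7.2. The conductivity contains $k$ wires of radius comparable to $w$, and $\sigma$ records the direction of the current in each. As $w\to0$, the barriers diverge while the losses of the $p_\sigma$ stay bounded. The product $B_\gamma B_u$ may exceed what the truth requires by a factor of order $w^{-1/4}$.

### 4.2. The sharp barrier in the plane

The reversed pair $(\gamma^\dagger,-u^\dagger)$ always has zero interior loss. For $B_\gamma\ge\|\gamma^\dagger\|_\infty$ and $B_u\ge\|\nabla u^\dagger\|_\infty$, define
$$\beta(B_\gamma,B_u)=\inf_{p(\cdot)}\ \max_{0\le t\le1}E(p(t)).$$
The infimum is over paths in $\mathcal A(B_\gamma,B_u)$ from $(\gamma^\dagger,-u^\dagger)$ to $(\gamma^\dagger,u^\dagger)$.

A compact Riemannian disc is *simple* if its boundary is strictly convex and the exponential map at each point is a diffeomorphism onto the disc. Any two points are then joined by a unique geodesic, which depends smoothly on them. Moreover, every geodesic through an interior point reaches the boundary transversally in both directions [18, Chapter 3].

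**Theorem 4.2 (Reversal barrier).** *Let $U\subset\mathbb R^2$ be convex, let $p^\dagger$ be smooth on $\bar U$, and suppose $a>0$ on $\bar U$. Equip $U$ with the metric $a^2|dz|^2$.*

1. *Suppose that some geodesic segment in $U$ is not a shortest curve in $U$ between its ends. Then there are $c,C>0$ and a linear orientation $\Lambda$, depending only on $U$ and $p^\dagger$, such that for all bounds as above, $\Lambda$ has barrier $c/(B_\gamma B_u)$ and*
$$\frac{c}{B_\gamma B_u}\le\beta(B_\gamma,B_u)\le\frac{C}{B_\gamma B_u}.$$
2. *Suppose that $p^\dagger$ extends to a smooth closed topological disc $D$, with $\bar U\subset\operatorname{int}D$, as a smooth solution of $\nabla\cdot J=0$ with $\gamma^\dagger>0$ and $a>0$. If the metric is simple on $D$, then $\beta(B_\gamma,B_u)=0$ for all sufficiently large $B_\gamma$ and $B_u$.*

The proof is in Section 7.3. The upper bound in part 1 does not use the non-minimizing geodesic. It shows that a priori bounds are necessary for this barrier to exist.

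Barriers between topological classes are familiar for Ginzburg–Landau energies [2], and rigidity of divergence-free unit fields is studied in [10]. Those models penalize the whole gradient of the field. The interior loss penalizes only its divergence, and the rigidity here comes from the relation $J=\gamma\nabla u$.

### 4.3. Optimization error

**Theorem 4.3 (Lower bound for descent).** *Let $\lambda,\mu\in(0,\infty)$, let $\Lambda$ have barrier $\ell$ on $\mathcal A$, and let $r_0$ be as in Lemma 3.2. Suppose Assumption 2.1 holds, and fix $\ell_0<\ell_\lambda$. With probability tending to one as $n\to\infty$, every path $p(t)$ in $\mathcal F_n$ with*
$$\Lambda(J(0))<0,\qquad R_{\lambda,\mu}(p(0))\le\ell_0,\qquad \sup_tL_n(p(t))\le L_n(p(0))+\tfrac12(\ell_\lambda-\ell_0)$$
*satisfies, for all $t$,*
$$R_{\lambda,\mu}(p(t))\ge r_0,\qquad L_n(p(t))-\inf_{\mathcal F_n}L_n\ge r_0/2.$$

The optimization error $\Delta_n$ of [6] is the expectation of the last difference. Hence $\liminf\Delta_n\ge r_0/2$ for estimators produced by such paths. In Theorem 4.1, the conditions on $p(0)$ hold in a neighbourhood of each wrong $p_\sigma$, and this neighbourhood does not depend on $n$. For a discrete optimizer, the hypotheses concern the path that interpolates its parameter iterates.

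When the boundary term is weak, wrong orientations also arise from symmetric random initializations.

**Corollary 4.4 (Symmetric initialization).** *In the setting of Theorem 4.2(1), fix $n$, the bounds, two tanh architectures and a number of steps. Run SGD or ADAM on $L_n$ with weights $(1,\mu)$ and fixed hyperparameters, and call the output $p^\mu$. Assume that the initialization is independent of the data and batches, and that its law is invariant under a sign change of the output layer of $u$.*

*Let $P_0$ be the probability that the run with $\mu=0$ never has $\nabla u(X_i)=0$, and ends in the interior of $\mathcal A$ with $E<c/(B_\gamma B_u)$. Then*
$$\liminf_{\mu\downarrow0}\ \mathbb P\big(p^\mu\text{ lies in a spurious valley of }R_{1,\mu}\big)\ge P_0/2.$$

Both results are proved in Section 7.4.

## 5. Examples and discussions

We take $U=(0,1)^2$ and $f=y$, as in the experiments of [6].

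**Example 5.1 (Constant conductivity).** If $\gamma^\dagger=1$, the metric is Euclidean and Theorem 4.2(2) applies. The path $u=y\cos t+x\sin t$, $0\le t\le\pi$, reverses the current with $E=0$.

**Example 5.2 (Weak layering).** For even $N\ge2$, let $\gamma_N(x)=1+N^{-2}\cos(2\pi Nx)$. Then $u^\dagger=y$ and $a=\gamma_N$, and the line $x=1/2$ is a geodesic. The second variation of its length is
$$\int\big(a(\tfrac12)\,\varphi'(y)^2+a''(\tfrac12)\,\varphi(y)^2\big)\,dy.$$
Since $-a''(\frac12)/a(\frac12)\ge16\pi^2/5$, this is negative for the first Dirichlet eigenfunction of an interval of length $3/4$. Thus Theorem 4.2(1) applies to conductivities arbitrarily close to a constant in $C^1$.

Now take the ground truth $(M\gamma_N,y)$ and the class $\mathcal A(2M,2)$. By scaling, the barrier is $c_NM^2$ for some $c_N>0$. The reversed pair $(M\gamma_N,1-y)$ has $R_{1,1}=8/3$. For large $M$, it therefore lies in a spurious valley of the loss of [6], with the original weights.

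The valley in Example 5.2 relies on a weak boundary term. Those of Theorem 4.1 survive exact constraints, but require high contrast.

## 6. Conclusions

Under the boundedness assumption of [6], vanishing approximation and statistical errors do not make descent on the CDII-PINN loss consistent from every starting point. A guarantee for training needs a further ingredient, such as a correctly oriented initialization, or permission to cross a barrier or leave the bounded class. We do not estimate $P_0$, or prove that a standard initialization is trapped when $\mu=1$. We also do not claim that the functions $H_d$ are optimal.

## 7. Proofs

### 7.1. The proof of the trapping lemma

Since $R_{\lambda,\mu}\ge\min\{1,\lambda\}E$, the functional $\Lambda$ cannot vanish on a valley at level $\ell_\lambda$. This proves the first claim.

For the second, it suffices to show that $J\to J^\dagger$ in $L^2$ along any sequence in $\mathcal A$ with $R_{\lambda,\mu}\to0$. We adapt the argument of [13, Lemma 2.4 and Theorem 2.5] to allow residuals.

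Put $e=\gamma|\nabla u|-a$ and $v=u-u^\dagger$. The Poincaré inequality with boundary term shows that $v$ is bounded in $L^2(U)$. As $J$ is uniformly bounded,
$$\int_U(J-J^\dagger)\cdot\nabla v=\int_{\partial U}v\,(J-J^\dagger)\cdot\nu-\int_Uv\,\nabla\cdot J\longrightarrow0.$$
Pointwise,
$$(J-J^\dagger)\cdot\nabla u\ge e|\nabla u|,\qquad (J^\dagger-J)\cdot\nabla u^\dagger=\frac{|J-J^\dagger|^2-2ae-e^2}{2\gamma^\dagger}.$$
Add these relations and integrate. Since $e\to0$ in $L^2$, we obtain $\int|J-J^\dagger|^2/\gamma^\dagger\to0$. ∎

### 7.2. The proof of Theorem 4.1

We first bound the cost of reversing one wire. Let $Q=\{|x|<1\}\times(-1,1)$ and $Y=(-\frac12,\frac12)$. Fix smooth functions $b$ and $\chi$ on $\mathbb R^{d-1}$ such that:

- $b\ge0$ is supported in $\{|x|<1\}$, and $\int b=1$;
- $0\le\chi\le1$, $\chi$ is supported in $\{|x|<2\}$, and $\chi=1$ on $\{|x|\le1\}$.

Write $b_w(x)=w^{1-d}b(x/w)$, $\chi_h(x)=\chi(x/h)$ and $J=(J_x,J_y)$. For $w\le h\le1/4$, define
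$$I_h(y)=\int\chi_hJ_y\,dx,\qquad I=I_w,\qquad \Lambda(J)=\int_Y\max\{-1,\min\{1,2I(y)\}\}\,dy.\tag{7.1}$$
This functional is continuous in $L^2$.

**Lemma 7.1.** *Let $(\gamma,u)\in C^1(\bar Q)\times C^2(\bar Q)$ satisfy $\|\gamma\|_\infty\|\nabla u\|_\infty\le w^{3/4-d}$ and $\Lambda(J)=0$. Put*
$$e=\gamma|\nabla u|-b_w,\qquad r=\nabla\cdot J,\qquad A^2=1+\|e\|_{L^2(Q)}^2+\|r\|_{L^2(Q)}^2.$$
*Then $A^2\ge cH_d(w)$ for small $w$, where $c>0$ depends only on $d$, $b$ and $\chi$.*

Step 1 below is a quantitative div–curl argument in the manner of Murat and Tartar. The logarithmic $H^{1/2}$ cost of a sign change, used in Step 3, goes back to [1].

*Proof.* Replacing $(\gamma,u)$ by $(t\gamma,u/t)$ with $t>0$, we may assume that $|\gamma|\le w^{1-d}$ and $|\nabla u|\le w^{-1/4}$. Note that $|J|\le b_w+|e|$, and that $|J|=|e|$ where $|x|\ge w$.

*Step 1: the flux is rarely small.* Set
$$\varepsilon(y)=\int_{|x|<2w}|e|\,dx,\qquad \bar u(y)=\int b_wu\,dx,\qquad m(y)=\int b_w|\nabla u|\,dx.$$
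Then $|I|\le1+\varepsilon$ and $|\bar u'|\le m\le w^{-1/4}$. Also $|u-\bar u|\le3w^{3/4}$ where $|x|\le2w$. By Cauchy–Schwarz,
$$\|\varepsilon\|_{L^1(-1,1)}\le CAw^{1/2},\qquad \|\nabla\cdot(\chi_wJ)\|_{L^1(Q)}\le CAw^{-1/2}.$$
Choose $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi=1$ on $Y$. Integration by parts gives
$$\int_Q\phi\chi_wJ\cdot\nabla(u-\bar u)=-\int_Q(u-\bar u)\big(\phi\,\nabla\cdot(\chi_wJ)+\phi'\chi_wJ_y\big)\le CAw^{1/4}.$$
Since $J\cdot\nabla u=(b_w+e)|\nabla u|$, the left side is at least
$$\int\phi\,m\,(1-|I|)\,dy-w^{-1/4}\|\varepsilon\|_{L^1}.$$
Using $(1-|I|)_+\le1-|I|+\varepsilon$, we obtain
$$\int_Ym\,(1-|I|)_+\,dy\le CAw^{1/4}.$$
Moreover $|\nabla u|\ge w^{d-1}(b_w-|e|)$, so $m\ge\|b\|_{L^2}^2-\|b\|_\infty\varepsilon$. Thus $m\ge\frac12\|b\|_{L^2}^2$ outside a set of measure at most $CAw^{1/2}$. It follows that, for a constant $C_1\ge1$,
$$\big|\{y\in Y:|I(y)|<\tfrac12\}\big|\le\rho:=C_1Aw^{1/4}.\tag{7.2}$$
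If $\rho\ge16^{-3}$, then $A^2\ge cw^{-1/2}$ and we are done. Assume from now on that $\rho<16^{-3}$.

*Step 2: the flux is regular.* Define
$$D(h)=\int_{-1/2}^{1/2-h}|I(y+h)-I(y)|^2\,dy.$$
For $w\le h\le1/4$ we have $I_h'=\int(\chi_hr+\nabla\chi_h\cdot J_x)\,dx$. Hence, with norms in $L^2(-1,1)$,
$$\|I_h'\|^2\le Ch^{d-1}A^2+Ch^{d-3}\int_{Q\cap\{h<|x|<2h\}}e^2.\tag{7.3}$$
If $d\ge3$, the choice $h=w$ gives $\|I'\|^2\le CA^2$, and so
$$D(h)\le CA^2h^2\qquad(0<h<1).\tag{7.4}$$

If $d=2$, then (7.3) and Fubini's theorem give $\int_w^{1/4}\|I_h'\|^2dh\le CA^2$. Since $\chi_h-\chi_w$ vanishes on $\{|x|\le w\}$, we have $|I_h-I|\le\int_{|x|<2h}|e|\,dx$. Weighted Cauchy–Schwarz yields
$$\|I_h-I\|^2\le Ch^{1/2}\int_{Q\cap\{|x|<2h\}}|x|^{1/2}e^2.$$
Now use $D(h)\le3h^2\|I_h'\|^2+6\|I_h-I\|^2$ and $\int_{|x|/2}^\infty h^{-3/2}dh=C|x|^{-1/2}$. This gives
$$\int_w^{1/4}h^{-2}D(h)\,dh\le CA^2.\tag{7.5}$$

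*Step 3: a sign change is seen at every scale.* Let $S=1$ where $I\ge0$, and $S=-1$ elsewhere. From $\Lambda(J)=0$ and (7.2), we get $|\int_YS|\le\rho$. Put
$$\omega(h)=\int_{-1/2}^{1/2-h}|S(y+h)-S(y)|\,dy.$$
Since $|S(y)-S(y')|=1-S(y)S(y')$,
$$\int_0^1\omega(h)\,dh=\frac12\Big(1-\Big(\int_YS\Big)^2\Big)\ge\frac14.$$
We have $\omega\le2$, and telescoping gives $\omega(h)\le N\omega(h/N)$ for integers $N\ge1$. Therefore
$$\frac18\le\int_{1/16}^1\omega(h)\,dh\le N^2\int_{1/(16N)}^{1/N}\omega(h)\,dh.$$
By (7.2), $\omega(h)\le2D(h)+4\rho$. Consequently,
$$\int_{1/(16N)}^{1/N}h^{-2}D(h)\,dh\ge\frac1{32}\qquad\text{for }1\le N\le\frac1{64\rho}.\tag{7.6}$$

For $d\ge3$, take the largest such $N$ and use (7.4). Then $A^2\rho\ge c$, that is, $A^3\ge cw^{-1/4}$, as required.

For $d=2$, sum (7.6) over the admissible $N=16^i$ with $i\ge1$. The intervals of integration do not overlap, and they lie in $[w,1/4]$. By (7.5), $\log(1/\rho)\le CA^2$. Hence $\frac14\log(1/w)\le CA^2+\log(C_1A)\le C'A^2$. ∎

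We next build exact solutions that send current through each wire in either direction. We prescribe the voltage and recover the conductivity along its gradient flow, as in [4].

*Proof of Theorem 4.1.* Translate and dilate $U$, and transform $u$ so that the values of $\gamma$ and $\nabla u$ are preserved. Each term of the loss changes by a fixed positive factor. We may therefore assume that $U$ contains the closed balls of radius $7$ about $z_j=(20j,0,\dots,0)$, $1\le j\le k$. Constants below are independent of $w$.

*Step 1: a funnel with bounded derivatives.* Fix smooth functions as follows.

- $\zeta(x)\in[0,1]$ is supported in $\{|x|<3\}$ and equals $1$ on $\{|x|\le2\}$.
- $g(y)$ is odd, is supported in $\{1<|y|<4\}$, and satisfies $|g'|\le1/9$. For $y>0$ it takes values in $[0,g_0]$, and it equals $g_0>0$ on $[2,3]$.
- $q_0(y)$ is odd and nondecreasing, equals $y$ outside $\{2<|y|<3\}$, and has $q_0'(5/2)=0$.

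Let $q=(1-\epsilon)q_0+\epsilon y$ with $0<\epsilon\le1$, and let $T=\int_2^3dy/q'(y)$. The number $T$ is continuous in $\epsilon$ and equals $1$ at $\epsilon=1$. It diverges as $\epsilon\to0$, because $q'\le\epsilon+C(y-5/2)^2$. For small $w$ we can thus choose $\epsilon$ with
$$we^{g_0(T+4)}=1.\tag{7.7}$$
Define
$$v(x,y)=y+\zeta(x)\big[q(y)-y+\tfrac12g(y)|x|^2\big].$$
The first and second derivatives of $v$ are bounded uniformly in $w$. We have $v=y$ where $|y|\le1$, and also outside $Z=\{|x|\le3,\ |y|\le4\}$.

Moreover $\partial_yv>0$. Indeed, $g'=0$ where $2\le|y|\le3$, while elsewhere $q'=1$ and $|g'||x|^2/2\le1/2$ on the support of $\zeta$. In particular $|v|\le4$ on $Z$.

Consider a trajectory of $\nabla v$ that starts in $\{|x|\le w,\ y=0\}$. While $|x|<2$, it satisfies
$$\dot x=g(y)x,\qquad \dot y=q'(y)+\tfrac12g'(y)|x|^2.$$
It spends time $T$ in $2\le y\le3$, and total time at most $4$ in $1\le y\le2$ and $3\le y\le4$. By (7.7), it stays in $\{|x|\le1\}$ until it reaches $y=4$.

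Along this trajectory, the equation $\nabla\cdot(\gamma\nabla v)=0$ reads $\dot\gamma=-\gamma\Delta v$. For $2\le y\le3$ we have $\Delta v=q''+(d-1)g_0$. So at time $s\in[0,T]$ after passing $y=2$, the value of $\gamma$ has been multiplied by
$$e^{-(d-1)g_0s}/q'(y).\tag{7.8}$$
The nonnegative function $q'$ has uniformly bounded second derivative, so Taylor's formula gives $|q''|^2\le Cq'$. Therefore $|\frac d{ds}q'(y)^{-1/2}|\le C$, and $1/q'(y)\le(1+Cs)^2$. Hence (7.8) is uniformly bounded. At $y=3$ it equals $e^{-(d-1)g_0T}\le Cw^{d-1}$.

The remaining parts of the trajectory contribute bounded factors. Thus $\gamma$ is at most $C$ times its initial value up to the exit, and at most $Cw^{d-1}$ times that value at the exit. Since $v$ is odd in $y$, the same holds backwards in time up to $y=-4$.

*Step 2: choosing the directions.* Take a smooth function $\vartheta$ that equals $\pi$ on $[0,6]$ and $0$ on $[7,\infty)$. For each $j$ with $\sigma_j=-1$, rotate $z$ about $z_j$ in the $(x_1,y)$-plane through the angle $\vartheta(|z-z_j|)$. This defines a diffeomorphism of $\mathbb R^d$. Let $u_\sigma^0$ be its last coordinate.

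The function $u_\sigma^0$ is independent of $w$ and satisfies $|\nabla u_\sigma^0|\ge c$. It equals $\sigma_jy$ on $B(z_j,6)$, and it equals $y$ outside the balls $B(z_j,7)$. Set
$$u_\sigma(z)=\sigma_jv(z-z_j)\ \text{ on }B(z_j,6),\qquad u_\sigma=u_\sigma^0\ \text{ elsewhere}.$$
Then $u_\sigma$ is smooth, equals $f$ on $\partial U$, and is uniformly bounded in $C^2(\bar U)$.

For fixed $w$, $|\nabla u_\sigma|$ is bounded above and away from zero on $\mathbb R^d$. Every gradient trajectory therefore crosses $\Sigma=\{u_\sigma=0\}$ exactly once, transversally. Solving $\dot\gamma=-\gamma\Delta u_\sigma$ extends any smooth datum on $\Sigma$ to a smooth solution of $\nabla\cdot(\gamma\nabla u_\sigma)=0$.

In $B(z_j,6)$, the surface $\Sigma$ is the plane $y=0$. Let $\gamma_\sigma'$ be the solution whose datum is a copy of $b_w$ centred at each $z_j$, and zero elsewhere. Let $\gamma_\sigma''>0$ be the solution with datum $1$. Choose $\eta\in(0,1]$ so that $\eta\gamma_\sigma''\le1$ on $\bar U$ for all $\sigma$, and put
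$$\gamma_\sigma=\gamma_\sigma'+\eta\gamma_\sigma''.$$

*Step 3: the estimates.* A trajectory that carries a nonzero value of $\gamma_\sigma'$ leaves its cylinder $z_j+Z$, in either time direction, with $|u_\sigma|=4$ and $\gamma_\sigma'\le C$. From then on $|u_\sigma|>4$, so it meets no cylinder again and follows the gradient of $u_\sigma^0$. As $|\nabla u_\sigma^0|\ge c$ and $u_\sigma^0$ is bounded on $\bar U$, any further visit to $\bar U$ occurs within time $C$ of the exit.

Hence $\gamma_\sigma'\le C$ on $\bar U$ outside the cylinders. Inside the cylinders, $\gamma_\sigma'\le Cw^{1-d}$, and neither $\gamma_\sigma'$ nor $|\nabla u_\sigma|$ depends on $\sigma$. This proves the bound on $\gamma_\sigma$, and it gives
$$\big\|\gamma_\sigma|\nabla u_\sigma|-a\big\|_{L^\infty(U)}\le C.$$
Both residuals of $p_\sigma$ vanish, so part 1 follows.

On $z_j+Q$, in coordinates centred at $z_j$, we have $u_\sigma=\sigma_jy$ and $\gamma_\sigma=a=b_w+\eta$. Let $\Lambda_j$ be the functional (7.1) in these coordinates. Then $\Lambda_j(J_\sigma)=\sigma_j$. For any pair, the quantity in Lemma 7.1 satisfies $A^2\le C(1+E)$, which proves part 2 for small $w$. The final assertion follows from Lemma 3.2. ∎

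### 7.3. The proof of Theorem 4.2

Write $V^\perp$ for the rotation of a vector $V$ by $\pi/2$, and put $K=B_\gamma B_u$. Note that $K\ge\|a\|_\infty$.

Let $\psi$ be Lipschitz with $|\nabla\psi|\le a$ almost everywhere. Call a Euclidean $1$-Lipschitz curve $\Gamma$ in $U$ *calibrated* if
$$\psi(\Gamma(t))-\psi(\Gamma(s))=\int_s^ta(\Gamma(\tau))\,d\tau\qquad(s<t).$$
Put $l(z)=\frac14\operatorname{dist}(z,\partial U)$. Let $\mathcal Z$ be the set of such $\psi$, with mean zero, for which every $z\in U$ has a calibrated curve $\Gamma:[-l(z),l(z)]\to U$ with $\Gamma(0)=z$. By Arzelà–Ascoli, applied to both the functions and the curves, $\mathcal Z$ is compact in $C(\bar U)$.

The next lemma is a standard argument of weak KAM theory [7].

**Lemma 7.2.** *Each $\psi\in\mathcal Z$ is differentiable in $U$ with $|\nabla\psi|=a$, and $(\psi,z)\mapsto\nabla\psi(z)$ is continuous on $\mathcal Z\times U$. A geodesic segment in $U$ that is tangent to $\nabla\psi$ at one point is a shortest curve in $U$.*

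*Proof.* By mollification, the increment of $\psi$ along any Lipschitz curve is at most the length of that curve in the metric $a^2|dz|^2$. A calibrated curve therefore has Euclidean speed one and is shortest. In particular, it is a smooth geodesic.

Let $\Gamma$ be calibrated near time $0$, with $\Gamma(0)=z$, and let $d_a$ be the Riemannian distance in $U$. For small $s>0$,
$$\psi(\Gamma(s))-d_a(z',\Gamma(s))\le\psi(z')\le\psi(\Gamma(-s))+d_a(\Gamma(-s),z').$$
The two outer functions of $z'$ are smooth near $z$. At $z$, both have value $\psi(z)$ and gradient $a(z)\dot\Gamma(0)$. Hence
$$\nabla\psi(z)=a(z)\dot\Gamma(0).\tag{7.9}$$
If $(\psi_i,z_i)\to(\psi,z)$, the corresponding geodesics subconverge in $C^1$ near time $0$ to a curve calibrated by $\psi$. Continuity now follows from (7.9).

Finally, parametrize the given geodesic by Euclidean arclength, so that its velocity equals $\nabla\psi/a$ at one time. The set of times at which this equality holds is closed by continuity. It is open by (7.9) and the uniqueness of geodesics with given initial data. So the whole segment is calibrated. ∎

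**Lemma 7.3.** *Suppose that $\|\gamma_i\|_\infty\|\nabla u_i\|_\infty\le K_i$, $K_i\ge\|a\|_\infty$ and $K_iE(p_i)\to0$. Then a subsequence of $J_i^\perp$ converges weakly in $L^2$ to $\nabla\psi$ for some $\psi\in\mathcal Z$.*

*Proof.* *Step 1: stream functions.* Write $E_i=E(p_i)$ and $e_i=\gamma_i|\nabla u_i|-a$. Then $E_i\to0$ and $|e_i|\le2K_i$, so $\|e_i\|_{L^3}^3\le2K_iE_i\to0$.

Let $P_i$ be the convolution of $z/(2\pi|z|^2)$ with the zero extension of $\nabla\cdot J_i$. It is continuous, and $\nabla\cdot P_i=\nabla\cdot J_i$ in $U$. Young's inequality gives $\|P_i\|_{L^3(U)}\le CE_i^{1/2}$. Since $U$ is convex, there is a mean-zero $\psi_i\in C^1(\bar U)$ with $\nabla\psi_i=(J_i-P_i)^\perp$.

Put $\varepsilon_i=|e_i|+|P_i|$. Then
$$|\nabla\psi_i|\le a+\varepsilon_i,\qquad \|\varepsilon_i\|_{L^3}\to0,\qquad \|\varepsilon_i\|_{L^2}^2\le CE_i.$$
A subsequence of $\psi_i$ converges weakly in $W^{1,3}(U)$, and hence uniformly, to a function $\psi$ with $|\nabla\psi|\le a$.

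*Step 2: level curves.* Fix $z\in U$, put $l=l(z)$, and let $B'=B(z,\epsilon)$ with $\epsilon<l$. On $\{\nabla u_i\ne0\}$, the unit field $(\nabla u_i)^\perp/|\nabla u_i|$ is $C^1$. Its flow $\Phi_s$ preserves the measure $dm_i=|\nabla u_i|\,dz$, because $\nabla\cdot(\nabla u_i)^\perp=0$.

By Sard's theorem and the coarea formula, $m_i$-almost every point lies on a regular level set of $u_i$. From such a point of $B'$, the flow exists for $|s|\le l$, since it stays in a compact part of that level set. Thus
$$\int_{B'}\int_{-l}^l\varepsilon_i(\Phi_sz')^2\,ds\,dm_i(z')\le2l\int_U\varepsilon_i^2\,dm_i\le C\|\nabla u_i\|_\infty E_i.$$
For large $i$ we also have
$$m_i(B')\ge\|\gamma_i\|_\infty^{-1}\int_{B'}(a-|e_i|)\ge c\,\epsilon^2\|\gamma_i\|_\infty^{-1}.$$
Some trajectory $\Gamma_i$ with $\Gamma_i(0)\in B'$ therefore satisfies
$$\int_{-l}^l\varepsilon_i(\Gamma_i(s))^2\,ds\le C\epsilon^{-2}K_iE_i.$$
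Letting $\epsilon$ decrease slowly with $i$, we arrange that $\Gamma_i(0)\to z$ and that these integrals tend to zero.

Along $\Gamma_i$ we have $J_i^\perp\cdot\dot\Gamma_i=a+e_i$. Hence
$$\Big|\frac d{ds}\psi_i(\Gamma_i)-a(\Gamma_i)\Big|\le\varepsilon_i(\Gamma_i).$$
Any uniform subsequential limit of the $\Gamma_i$ is thus calibrated by $\psi$ and passes through $z$ at time $0$. So $\psi\in\mathcal Z$. ∎

*Proof of the lower bound in part 1.* Let $z_0$ be a point of the non-minimizing geodesic, with unit tangent $V$. By Lemma 7.2, $\nabla\psi(z_0)\cdot V^\perp\ne0$ for all $\psi\in\mathcal Z$. By compactness and joint continuity, there is a disc $B\subset U$ about $z_0$ on which $\nabla\psi\cdot V^\perp$ has no zero for any $\psi\in\mathcal Z$. Define
$$\Lambda(J)=\int_BJ\cdot V.$$
Suppose that no $c>0$ makes $\Lambda(J)=0$ imply $E\ge c/K$ on all the classes $\mathcal A$. Then Lemma 7.3 gives $\psi\in\mathcal Z$ with $\int_B\nabla\psi\cdot V^\perp=0$, a contradiction.

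So such a $c$ exists. Since $E(p^\dagger)=0$, it follows that $\Lambda(J^\dagger)\ne0$, and we choose the sign of $V$ to make it positive. As $\Lambda$ is linear, it vanishes somewhere on every reversing path. Hence $\beta\ge c/K$. ∎

*Proof of the upper bound in part 1.* We sweep a thin insulating wall across the streamlines. Let $\nabla\psi^\dagger=(J^\dagger)^\perp$. Choose smooth functions $\vartheta:\mathbb R\to[-1,1]$ and $\phi:\mathbb R\to[0,1]$ such that $\vartheta(s)=\operatorname{sgn}s$ for $|s|\ge1$, $\phi=0$ on $[-1,1]$, and $\phi(s)=1$ for $|s|\ge2$. Put
$$C_0=\|\nabla u^\dagger\|_\infty+\|u^\dagger\|_\infty\|\vartheta'\|_\infty\|a\|_\infty,\qquad t=\frac{B_\gamma}{\|\gamma^\dagger\|_\infty},\qquad h=\frac{C_0\|\gamma^\dagger\|_\infty}{K}.$$
If $h>1$, use the path $(\gamma^\dagger,su^\dagger)$, $-1\le s\le1$. On it, $E\le\|a\|_{L^2}^2\le C/K$.

If $h\le1$, define
$$\gamma_s=t\gamma^\dagger\,\phi\Big(\frac{\psi^\dagger+s}h\Big),\qquad u_s=\frac{u^\dagger}t\,\vartheta\Big(\frac{\psi^\dagger+s}h\Big).$$
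Then $|\gamma_s|\le B_\gamma$ and $|\nabla u_s|\le C_0/(th)=B_u$. Because $\phi\vartheta'=0$, the current is a function of $\psi^\dagger$ times $J^\dagger$, so it is divergence free.

The misfit is bounded by $a$ and supported in $\{|\psi^\dagger+s|\le2h\}$. This set has area at most $Ch$, since $\psi^\dagger$ has no critical point on $\bar U$. Hence $E\le C/K$.

As $s$ runs over a large interval, the path joins $(t\gamma^\dagger,-u^\dagger/t)$ to $(t\gamma^\dagger,u^\dagger/t)$. Decreasing $t$ to $1$ at both ends keeps the pairs in $\mathcal A$ with $E=0$. ∎

*Proof of part 2.* For a function $u$ without critical points, $a^{-2}\nabla\cdot(a\nabla u/|\nabla u|)$ is, up to sign, the geodesic curvature of its level curves [15]. It therefore suffices to deform $u^\dagger$ smoothly to $-u^\dagger$ on $\bar U$, through functions without critical points whose level curves are geodesics. Setting $\gamma=a/|\nabla u|$ then gives a bounded path with $E=0$.

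Let $\nu$ and $\tau$ be the outer unit normal and the positive unit tangent of $\partial D$ in the metric, and let $\kappa>0$ be its geodesic curvature. Since $\nabla u^\dagger\ne0$ on $D$, the planar curve $(\partial_\nu u^\dagger,\partial_\tau u^\dagger)$ has winding number $-1$. The Riemannian Hessian of $u^\dagger$ vanishes in the direction of the level curves. So at a zero of $\partial_\tau u^\dagger$,
$$\partial_\tau\partial_\tau u^\dagger=-\kappa\,\partial_\nu u^\dagger.$$
Every crossing of the horizontal axis is therefore transversal and clockwise, and there are exactly two. Thus $u^\dagger|_{\partial D}$ has one minimum, with value $t_0$, one maximum, with value $t_1$, and no other critical point.

Parametrize $\partial D$ positively by $\mathbb R/2\pi\mathbb Z$. A *sweep* is a pair of functions $(\theta_+,\theta_-)$, continuous on $[t_0,t_1]$ and smooth inside, such that
$$\theta_+'>0>\theta_-',\qquad \theta_+(t_0)=\theta_-(t_0),\qquad \theta_+(t_1)=\theta_-(t_1)+2\pi.$$
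For $z\in\operatorname{int}D$, let $\Theta(z,\theta)$ be a continuous lift of the initial angle of the geodesic from $z$ to the boundary point $\theta$. By simplicity, $\Theta$ is smooth, $\partial_\theta\Theta>0$, and $\Theta(z,\theta+2\pi)=\Theta(z,\theta)+2\pi$.

For any sweep, the function
$$t\longmapsto\Theta(z,\theta_+(t))-\Theta(z,\theta_-(t))$$
increases from $0$ to $2\pi$ with positive derivative. It equals $\pi$ at a unique time $t=u(z)$, and $u$ is smooth by the implicit function theorem. The set $\{u=t\}$ is the open geodesic chord $\Gamma_t$ between $\theta_-(t)$ and $\theta_+(t)$. Differentiating $u(\Gamma_t(s))=t$ in $t$ shows that $\nabla u\ne0$.

The two boundary points where $u^\dagger=t$ form a sweep. It produces $u^\dagger$, because the level curve of $u^\dagger$ through an interior point is a geodesic chord. With $t^*=t_0+t_1-t$, the sweep $(\theta_-(t^*)+2\pi,\ \theta_+(t^*))$ produces $t_0+t_1-u^\dagger$.

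Sweeps form a convex set. Interpolating between these two gives functions $u_s$, $0\le s\le1$, that are jointly smooth in $(s,z)$. Then $u_s-s(t_0+t_1)$ is the required deformation. ∎

### 7.4. The proof of the optimization error bounds

*Proof of Theorem 4.3.* Put $\tilde L_n=L_n-\frac{|U|}n\sum_i\xi_i^2$. For each $p\in\mathcal F_n$, this is an average of independent variables with mean $R_{\lambda,\mu}(p)$, and their sub-Gaussian norms are bounded uniformly in $p$ and $n$. On bounded subsets of $\mathcal X$, the risk $R_{\lambda,\mu}$ is Lipschitz, and $\tilde L_n$ is Lipschitz with constant $C(1+n^{-1}\sum_i|\xi_i|)$.

Apply Hoeffding's inequality and a union bound on an $\varepsilon$-net of size $e^{o(n)}$, and then let $\varepsilon\to0$. This gives
$$\epsilon_n:=\sup_{\mathcal F_n}|\tilde L_n-R_{\lambda,\mu}|\to0\quad\text{in probability}.$$
Along any path in the statement,
$$R_{\lambda,\mu}(p(t))\le\tfrac12(\ell_0+\ell_\lambda)+2\epsilon_n.$$
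The right side is below $\ell_\lambda$ with probability tending to one. Lemma 3.2 then gives $\Lambda(J(t))<0$ and $R_{\lambda,\mu}(p(t))\ge r_0$ for all $t$. Finally,
$$L_n(p(t))-\inf_{\mathcal F_n}L_n\ge r_0-\inf_{\mathcal F_n}R_{\lambda,\mu}-2\epsilon_n,$$
and the last infimum tends to zero by Assumption 2.1. ∎

*Proof of Corollary 4.4.* For $\mu=0$, the loss is invariant under the sign change of the output layer of $u$. SGD and ADAM [8] commute with sign changes of coordinates. The event defining $P_0$ is therefore invariant under this symmetry, which preserves the law of the initialization. On that event, $\Lambda$ is nonzero at the output, and the symmetry reverses its sign. So the part of the event where $\Lambda<0$ has probability $P_0/2$.

Use the same initialization, data and batches for all $\mu$. On this part of the event, each of the finitely many updates is continuous near the run with $\mu=0$, since that run avoids $\nabla u(X_i)=0$. For ADAM this uses the usual positive constant in its denominator. Hence $p^\mu\to p^0$ in $\mathcal X$ as $\mu\downarrow0$.

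For all small $\mu$, we then have $p^\mu\in\mathcal A$, $\Lambda(J^\mu)<0$ and $R_{1,\mu}(p^\mu)<c/(B_\gamma B_u)$. Lemma 3.2 and Fatou's lemma finish the proof. ∎
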